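# PAIR ENCODING: DIMINISHING RETURNS AND THE DOUBLING THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does each new merge rule buy less compression than the previous one? We study the optimal length of a pair encoding as a function of its rule budget and determine how far this curve can rise above its chords. On strings of length $n$, the worst ratio is $n^{1/3}$ up to polylogarithmic factors. Equivalently, this is the Lagrangian duality gap between charging for rules and limiting their number. Diminishing returns reappear at a sharp scale. If two budgets differ by a factor of at least $2+\varepsilon$, their chord is attainable at every intermediate strict budget within a length factor $O(\varepsilon^{-1}\log^2 n)$, by a polynomial-time interpolation of the two encodings. At ratio $2-\varepsilon$ the loss can be polynomial, even on binary strings. Finally, every sequence that obeys the two elementary constraints on consecutive budgets occurs as a segment of some curve, up to constant factors and an additive logarithm. No complexity assumption is used.

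## 1 INTRODUCTION

Every string has a budget curve, which records the fewest tokens attainable with at most $k$ merge rules. Anonymous (2027) study this curve together with a weighted objective that charges $\lambda$ per rule. Their conversion from the weighted objective to the budgeted one enlarges the budget. We ask what is lost when the budget stays strict and computation is free. The weighted optima determine exactly the lower convex envelope of the curve, so the question is whether optimal pair encoding has diminishing returns.

With a relaxed budget the question is trivial: every point of a chord is matched, within a factor two in both coordinates, by one of its endpoints. With a strict budget, one must remove a few rules from a large dictionary at a price suggested by an unrelated small dictionary.

**The central threshold.** The answer depends on the cost of extracting substrings from the small dictionary. One extra rule per existing rule lets every substring of a token be written with $O(\log^2 n)$ tokens. When the large budget can pay for this, the two dictionaries can be interpolated. Below that point, stacked prefix chains make the curve fall polynomially over logarithmically many rules. Such chains need long strings, and this limits the gap to about $n^{1/3}$.

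| Contribution | Main result |
|---|---|
| DUALITY GAP | The worst ratio of the curve to its convex envelope is $n^{1/3}$, within a factor $O(\log^{2/3}n)$ (Theorem 3.1). |
| THRESHOLD | The loss is polylogarithmic above budget ratio two and polynomial below it, also on binary strings (Theorem 3.2). |
| ALGORITHM | Any two forests can be interpolated at a strict budget in polynomial time (Theorem 4.2). |
| SHAPES | Every locally admissible sequence approximately occurs (Theorem 6.1). |

Table 1: All results concern one string and selected-occurrence merges.

## 2 MODEL AND PRIOR WORK

**Forests and dictionaries.** A forest for $s$ consists of acyclic rules $X\to YZ$ and a sequence of roots whose yields concatenate to $s$. Unused rules are discarded. Forests with $r$ rules and $L$ roots correspond exactly to selected-occurrence executions with the same parameters (Anonymous, 2027, Theorem 3.2). We write $f(k)=L^*_{\rm OPE}(s,k)$ for the fewest roots attainable with at most $k$ rules.

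Labels with equal yields can be identified. Thus a *dictionary* may also be viewed as a set of words of length at least two, each a concatenation of two members or terminals. Its members and the terminals are *tokens*. A *parse* writes a word as a sequence of tokens, and a *factor* is a contiguous substring. Logarithms are binary, $n=|s|\ge2$, and $h=\lceil\log n\rceil+1$.

The *multiplicity* $m_X$ counts nodes labelled $X$ in the unfolded forest. It never decreases from parent to child. Deleting a set of labels that contains all parents of its members adds exactly $\sum m_X$ roots (Anonymous, 2027, Lemma 4.1).

**Tokenization.** Kozma & Voderholzer (2026) analyze optimal pair encoding and its greedy approximation. Strict-budget length is NP-hard to approximate within $\Omega(n)$ on growing alphabets and within $\Omega(n/\log n)$ on binary strings (Anonymous, 2027; Baliga et al., 2026). These results concern computing the curve rather than its shape.

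The closest statement to ours is Theorem K.2 of Anonymous (2027): deleting rules from a nearly weighted-optimal forest can give a poor strict-budget solution. Its input is a unary string whose curve is convex. Du & Chen (2026) compute Lagrangian lower bounds for direct vocabularies. Combining two solutions on opposite sides of a budget is familiar from $k$-median (Jain & Vazirani, 2001).

**Grammar compression.** Ganardi et al. (2021) balance a grammar at a constant-factor increase in size. We use the multiplicity part of their path decomposition and the partial parse trees of Rytter (2003), but we need exact leading constants. A factor two also appears in the upper bound on the edit sensitivity of smallest grammars (Akagi et al., 2023), and in the size–depth tradeoff for prefix circuits (Snir, 1986), which motivates our chains. Private separators and counting forced auxiliary words are standard; see Charikar et al. (2005) and Baliga et al. (2026, Lemmas 5–6). Theorem 6.1 is analogous to the realization of Kolmogorov structure functions by Vereshchagin & Vitányi (2004).

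## 3 THE BUDGET CURVE AND ITS CHORDS

For integers $0\le a<k<b$, define

$$C(a,k,b)=\frac{(b-k)f(a)+(k-a)f(b)}{b-a}.$$

Let $\Gamma_c(n)$ be the supremum of $f(k)/C(a,k,b)$ over all strings of length at most $n$ and all such triples with $b\ge ca$.

The weighted optimum is $\mathrm{WPF}_\lambda=\min_r\{\lambda r+f(r)\}$. The best lower bound it supplies is

$$\hat f(k)=\sup_{\lambda>0}\{\mathrm{WPF}_\lambda-\lambda k\}.$$

This is the greatest convex minorant of $f$, so it equals the minimum of $f(k)$ and all chord values at $k$. Hence $\Gamma_1(n)$ is the worst duality gap.

**Theorem 3.1 (Cube-root gap).** *For every fixed $1\le c<3/2$,*

$$\Omega\big(n^{1/3}/\log^{2/3}n\big)\le\Gamma_c(n)\le O\big(n^{1/3}\log^{2/3}n\big).$$

The lower bound applies to every length certificate that is convex in $k$, whatever its running time. This includes every linear relaxation in which the budget appears only as a right-hand side.

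**Theorem 3.2 (Doubling threshold).**

1. *For $0<\varepsilon\le1$, $\Gamma_{2+\varepsilon}(n)=O(\varepsilon^{-1}\log^2n)$.*
2. *For every fixed integer $d\ge1$ and fixed $c<2-1/(d+1)$, $\Gamma_c(n)=\Omega\big((n/\log^{d+1}n)^{1/(d+2)}\big)$.*
3. *For every fixed $c<2$, $\Gamma_c(n)=n^{\Omega(1)}$ even when restricted to binary strings.*

Section 4 proves the upper bounds. Section 5 proves part 2, whose case $d=1$ completes Theorem 3.1. Appendix C proves part 3.

## 4 TWO FORESTS INTERPOLATE AT A STRICT BUDGET

A balanced binary tree on a row of $q\le n$ tokens uses $q-1$ rules. It parses each contiguous range of the row with at most $2h$ tokens. The next lemma extends this fact to forests.

**Lemma 4.1 (Factor extraction).** *Let a forest for $s$ have at most $a$ rules. Fix $\nu\ge1$ disjoint intervals of total length $N$, each inside a root. In polynomial time one can build a dictionary of at most $r$ rules in which every factor of every interval has a parse with at most $Q$ tokens, for either choice below:*

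1. *$r=2a$ and $Q=O(h^2)$;*
2. *$r=a+\nu+N/t$ and $Q=O((t+h)h^2)$, for any integer $t\ge1$.*

**Proof mechanism.** Part 1 adds one shortcut per rule. For part 2, we first restrict the forest to a word of length at most $N$. At most $N/t$ labels then have multiplicity above $t$, and only these receive shortcuts. The remaining rules can be rebalanced at no cost. Appendix A gives the full proof.

**Theorem 4.2 (Strict-budget interpolation).** *Let $a<k<b$. Let $F_a,F_b$ be forests for $s$ with at most $a,b$ rules and with $L_a,L_b$ roots. In polynomial time one can construct a forest with at most $k$ rules and at most*

$$G\cdot\Big(L_b+\frac{b-k}{b-a}L_a\Big)$$

*roots, where $G=O(n^{1/3}\log^{2/3}n)$. If $b\ge(2+\varepsilon)a$ with $0<\varepsilon\le1$, one can take $G=O(\varepsilon^{-1}\log^2n)$.*

For optimal forests, each term in the parentheses is at most $C(a,k,b)$. Both upper bounds of Section 3 follow.

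*Proof.* Put $\Delta=b-a$, $j=b-k$ and $\lambda=L_a/\Delta$. Choose parameters as follows, with $Q\ge2h$ in both cases.

- For the general bound, let $\delta=1/2$ and $t=\lceil(n/h^4)^{1/3}\rceil$, and take $Q\ge th^2$ from Lemma 4.1(2). Then $Q=O(n^{1/3}h^{2/3})$ and $Q^2t\ge n$.
- For $b\ge(2+\varepsilon)a$, let $\delta=\varepsilon/(1+\varepsilon)$ and take $Q$ from Lemma 4.1(1).

Set $\mu=10Q\lambda/\delta$. It suffices to produce at most $(3Q+1)L_b+\mu j$ roots.

*Step 1: dispose of the easy cases.* If $L_a\le L_b+\mu j$, return $F_a$. Otherwise

$$L_b+\mu j<L_a,\qquad j<\frac{\delta\Delta}{10Q}.\tag{1}$$

If $\lambda\le1/2$, join all roots of $F_a$, using at most $a+\Delta/2\le k$ rules in total. Assume from now on that $\lambda>1/2$.

*Step 2: delete rare labels.* Suppose $F_b$ has at least $j$ labels of multiplicity below $\mu$. Delete $j$ of them, parents first. At most $k$ rules and $L_b+\mu j$ roots remain, and we are done.

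Otherwise delete all such labels, of which there are fewer than $j$. The resulting forest $F'$ has $L'\le L_b+\mu j<L_a$ roots. Call a label of $F'$ *maximal* if it has no parent. Each maximal label occurs at least $\mu$ times as a root, and every label of $F'$ spells a factor of a maximal one.

*Step 3: choose representatives.* The root boundaries of $F_a$ cut the roots of $F'$ into fewer than $L'+L_a<2L_a$ pieces. For each maximal label, choose an occurrence with the fewest pieces. The chosen pieces are disjoint intervals inside roots of $F_a$. By averaging, their number and total length satisfy

$$\nu\le\frac{2L_a}{\mu}=\frac{\delta\Delta}{5Q},\qquad N\le\frac n\mu.\tag{2}$$

*Step 4: extract.* Apply Lemma 4.1 to $F_a$ and these intervals. We claim that the dictionary has at most $a+(1-\delta)\Delta+\nu$ rules. If $b\ge(2+\varepsilon)a$, this follows from $a\le\Delta/(1+\varepsilon)=(1-\delta)\Delta$. In the general case, $\mu>10Q$, and (1) gives $\Delta>20Q$. Therefore $N/t<n/(10Qt)\le Q/10<\Delta/2$, as required.

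*Step 5: rebuild.* Join the parse of each interval into one token, and build a balanced tree over the intervals of each representative. This adds at most $\nu Q$ rules. Every token of $F'$ now has a parse with at most $2Q+2h\le3Q$ tokens. The deleted labels have at most $2j$ surviving children. Join the parse of each such child into one token.

By (1) and (2), the number of rules is at most

$$b-\delta\Delta+2\nu Q+2j(3Q-1)\le b-2j\le k.$$

Each root of $F'$ is an original root of $F_b$ or a surviving child of a deleted label. The new parse of $s$ therefore has at most $3QL_b+L'$ tokens. □

The small forest need not be optimal. Corollary 4.3 of Anonymous (2027) computes, for every $k'$, a forest with at most $\rho_nk'$ rules and $\beta_nf(k')$ roots, where $\rho_n,\beta_n=O(\log^2n)$. Using it as $F_a$, with $a=\lfloor k/3\rfloor$, gives the following.

**Corollary 4.3 (Budget repair).** *A forest with $(1+\theta)k$ rules and $L$ roots can be converted in polynomial time into one with at most $k$ rules and length*

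$$O(\log^2n)\,L+O(\theta\log^4n)\,f\big(\lfloor k/(3\rho_n)\rfloor\big).$$

## 5 THE POLYNOMIAL COST OF A FEW MISSING RULES

### 5.1 A dictionary that resists small savings

Fix integers $1\le p<T$ and distinct letters $x,u_1,\dots,u_T,y_1,\dots,y_p,z_1,\dots,z_p$. A *gadget* has a *probe* $U=u_1\cdots u_T$ and $T+3p$ *targets*:

$$P_i=xu_1\cdots u_i\quad(1\le i\le T),\qquad y_jx,\quad z_jy_jx,\quad z_jy_jxU\quad(1\le j\le p).$$

The last $3p$ are its *side targets*. Put $R=2T+3p-1$ and $g=T-p-1$.

**Lemma 5.1 (Gadget).** *Among dictionaries containing all targets:*

1. *one has size $R$ and contains $U$, and another has size $R-g$;*
2. *all have size at least $R-g$;*
3. *those of size below $R$ need at least $p+2$ tokens to parse $U$.*

*Proof.* Build the words $P_i$, $y_jx$ and $z_jy_jx$ one letter at a time. The first dictionary builds $U$ with $T-1$ more rules and uses $(z_jy_jx)\,U$. The second builds the $p$ words $z_jy_j$ and uses $(z_jy_j)\,P_T$.

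Now let $D$ contain the targets, and let $q\le T$ be the length of a shortest parse of $U$. Unfolding this parse exhibits $T-q$ distinct members of $D$ that are factors of $U$. None is a target. If $q=1$, this gives $|D|\ge R$.

If $q\ge2$, the word $z_jy_jxU$ cannot split immediately before $U$. Every other split has a part of length at least two that contains $y_j$ and is not a target. This gives $p$ further members, so

$$|D|\ge(T+3p)+(T-q)+p=R+p+1-q.$$

Parts 2 and 3 follow. □

### 5.2 Stacking gadgets in one string

A *stack* of height $d$ consists of $d$ gadgets with the same parameters, each with its own terminals $x,y_j,z_j$. In the bottom gadget, the $u_i$ are also terminals. In each higher gadget, $u_i$ stands for the word $P_i$ of the gadget below. The rules of one gadget thus also enforce the prefixes of the previous one. This reuse brings the budget ratio toward two.

Take finitely many stacks on disjoint alphabets, with gadgets indexed by $\ell=1,\dots,M$. We form two words, in which all separators are distinct fresh terminals.

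- The word $W$ lists $P_1P_2\cdots P_T$ for the top gadget of each stack, followed by all side targets of all gadgets. A nonempty run of separators stands before, between and after these entries.
- The word $Z$ lists all $M$ probes, with one separator before, between and after them.

Let $v$ count the separators and listed targets in $W$, with each top word counted as $T$ targets. For an integer $A\ge0$, set

$$s=W^{2^A}Z,\qquad b=\sum_\ell R_\ell+(v-1)+A.\tag{3}$$

**Proposition 5.2 (Assembly).**

1. *For every set $J$ of gadgets and $0\le i\le A$,*
$$f\Big(b-i-\sum_{\ell\in J}g_\ell\Big)\le2^i+2M+1+\sum_{\ell\in J}T_\ell.$$
2. *Suppose a forest has $r$ rules and $L$ roots, and some root contains one of the $2^A$ copies of $W$. This is automatic if $L\le2^A$. Then*
$$r\ge b-\lceil\log L\rceil-\sum_{\ell:\ p_\ell+2\le L}g_\ell.$$

For part 1, build the gadgets from the bottom up, using the smaller dictionary of Lemma 5.1 for those in $J$. Join the $v$ items of $W$ and double the result $A-i$ times. Part 2 must also handle rules that cut through several levels of a stack. Appendix B proves it by removing one gadget at a time without losing any rule in the count.

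### 5.3 From the assembly to the gap

*Proof of Theorem 3.2(2).* Take one stack of height $d$ with single separators. Let $p=\lfloor\eta T\rfloor$ for a small constant $0<\eta\le1/2$. Put $H=\lceil\log T\rceil$, and let $A$ be least with $2^A\ge T/H$. For large $T$, define

$$a=b-d(T-p-1),\qquad k=b-2H-1.$$

Proposition 5.2(1) gives $f(b)=O(1)$ and $f(a)=O(T)$. Hence $C(a,k,b)=O(\log T)$.

Consider a forest with $r$ rules and at most $p$ roots. Some copy of $W$ has at most $p/2^A\le H$ root boundaries in its interior. Joining across them and applying Proposition 5.2(2) gives $r+H\ge b-H$. Thus $f(k)>p$, and

$$f(k)/C(a,k,b)=\Omega(T/\log T).$$

Targets at height $i$ have length $O(T^i)$. Therefore $|W|=O(T^{d+1})$ and $|s|=O(T^{d+2}/\log T)$, so we may take $T=\Theta((n\log n)^{1/(d+2)})$. Finally, $v=T+6pd+2$, and

$$\frac ba\longrightarrow\frac{2d+1+9\eta d}{d+1+10\eta d}.$$

This limit exceeds $c$ when $\eta$ is small enough. □

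## 6 EVERY LOCAL SHAPE OCCURS

Joining two roots shows that $f(k+1)<f(k)$ whenever $f(k)>1$. Expanding the last rule shows that $f(k)\le2f(k+1)$. Up to the stated error, a segment of the curve obeys no other law.

**Theorem 6.1 (Local universality).** *Let $\phi_0>\phi_1>\dots>\phi_m\ge1$ be integers with $m\ge1$ and $\phi_i\le2\phi_{i+1}$. There are a string and an offset $k_0$ such that, for all $0\le i\le m$,*

$$\tfrac12\phi_i\le f(k_0+i)\le8\phi_i+2\lceil\log\phi_0\rceil+1.$$

*Proof.* Extend the sequence by unit steps so that $\phi_m=1$. Let $A=\lceil\log\phi_0\rceil$. For $1\le t\le A$, let $\omega_t$ count the terms in $(2^{t-1},2^t]$. The hypotheses give $1\le\omega_t\le2^{t-1}$.

Use $A$ stacks of height one, with $p_t=2^t$ and $T_t=2^t+\omega_t$. Then $g_t=\omega_t-1$. Form $s$ as in (3) and set $k_0=b-m$. If $2^{t-1}<\phi_i\le2^t$, then

$$\sum_{t'<t}\omega_{t'}<m-i\le\sum_{t'\le t}\omega_{t'}.$$

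Apply Proposition 5.2(1) with $J=\{1,\dots,t\}$ and $t$ omitted doublings. It gives $f(k_0+i)\le4\cdot2^t+2A+1$, which proves the upper bound.

By Proposition 5.2(2), a forest with at most $2^{t-1}$ roots has at least $b-\sum_{t'<t}\omega_{t'}>k_0+i$ rules. This proves the lower bound. For $i=m$, use $1\le f(b)\le2A+2$. □

## 7 THE REMAINING FRONTIER

Weighted optima determine the strict-budget length within roughly $n^{1/3}$ through their convex envelope, and this order is attained. Polynomial failures of diminishing returns occur at every budget ratio below two and at no ratio above two.

The exact exponent of $\Gamma_c$ remains open for $3/2\le c\le2$, as does whether the loss above two can be constant. The cube-root lower bound and Theorem 6.1 use growing alphabets. On binary strings, our bounds place the worst exponent between $1/6$ and $1/3$. We make no claim about full-replacement merge sequences.

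## A FACTOR EXTRACTION WITH EXACT RULE COUNTS

This appendix proves Lemma 4.1. Every construction runs in polynomial time on the unfolded forest.

### A.1 Leaf rows and shortcuts

Each rule has two *edges*, leading to its left and right children. Let $S$ be a set of labels. For each $Y\in S$ with a parent in $S$, designate as *preferred* one incoming edge from $S$ whose parent has the largest multiplicity.

The preferred edges arrange $S$ into disjoint ordered binary trees. Every other edge leaving a label of $S$ is a leaf of one of these trees and carries the token it points to. A tree with $q$ labels has a *row* of $q+1$ leaves.

**Lemma A.1.** *Consider a downward path in the unfolded forest whose nodes, except possibly the last, have labels in $S$. The siblings hanging off one fixed side of the path spell a concatenation of at most $h$ ranges of rows.*

*Proof.* If an edge from $X$ to $Y\in S$ is not preferred, it contributes $m_X$ occurrences of $Y$, and the preferred edge contributes at least as many. Thus $m_Y\ge2m_X$, and the path has at most $\log n$ such edges. Cut the path after each of them. Every remaining stretch descends within one tree, and the subtrees on one side of it cover consecutive leaves. □

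An interval of length at least two inside a root has two *boundary paths*. They lead to its end leaves from the two children of those leaves' lowest common ancestor. The interval consists of the end leaves and the siblings hanging inward from these paths.

Suppose $S$ contains all nonterminal children of its members. Build a balanced tree over each row, adding $|S|$ rules in total. By Lemma A.1, every factor of a label in $S$ then has a parse with $O(h^2)$ tokens. Taking all labels proves Lemma 4.1(1).

### A.2 Restricting the forest to the intervals

**Lemma A.2.** *In the setting of Lemma 4.1, there is a word $w$ of length at most $N$ that has a one-root forest with at most $a+\nu$ rules. Each interval spells a concatenation of $O(h)$ factors of $w$.*

*Proof.* Call a node *inside* if it is contained in one of the intervals. Call a token *kept* if it labels an inside node. Children of kept labels are kept. Let $S$ consist of the unkept labels reachable from roots that contain an interval.

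Concatenate the rows of $S$. Retain a leaf only if some occurrence of its edge ends at an inside node. Append the token of each root that is itself inside, and let $w$ be the yield of the resulting sequence.

Each tree of $S$ is headed by the unkept label of a root containing an interval. The trees and the appended roots therefore number at most $\nu$ together, so the sequence has at most $|S|+\nu$ entries. Keeping the rules of kept labels and joining the entries uses at most $a+\nu$ rules.

Each entry is witnessed by an inside node that is a root or has a parent that is not inside. Distinct entries have distinct witnesses, and such nodes are disjoint. Hence $|w|\le N$.

Every kept token spells a factor of $w$. To see this, follow kept parents until reaching a token with none. An inside node with that token is either a root or the child of a node labelled in $S$. In both cases the token is an entry.

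Now fix an interval. If the lowest node containing it has a kept token, the interval spells a factor of $w$. Otherwise, follow each boundary path to its first kept token. The part of the interval below that node spells a factor of $w$. The inward siblings passed on the way are inside, so their edges are retained leaves. By Lemma A.1, they form $O(h)$ ranges of the sequence. □

### A.3 Shortcuts only for frequent labels

Work in the one-root forest for $w$. Let $S$ be its labels of multiplicity above $t$. This set is closed under nonterminal children, and $|S|\le N/t$ because all multiplicities sum to $|w|-1$. Add the $|S|$ rules of Appendix A.1.

Outside $S$, substitute each label with exactly one incoming edge into its parent. A resulting right-hand side of length $q$ replaces $q-1$ binary rules. It can therefore be rebuilt as a balanced tree at no cost.

Each remaining nonroot label outside $S$ occurs at least twice in these right-hand sides. Its multiplicity strictly exceeds that of every label whose right-hand side contains it. Consequently the right-hand sides nest to depth at most $t$.

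A factor of $w$ now consists of at most $2t$ ranges of right-hand sides and at most two factors of labels in $S$. It has a parse with $O(th+h^2)$ tokens. Together with Lemma A.2, this proves Lemma 4.1(2). □

## B REMOVING GADGETS FROM AN ARBITRARY FOREST

This appendix proves Proposition 5.2(2). The *cut* of a node is the boundary between its children. The *bigram* of a boundary is the pair of letters beside it.

### B.1 Projection and blocks

Mark some positions of a string and give each mark a name. Call the marking *local* if, whenever one occurrence of a factor contains at least two marks, all occurrences of that factor carry the same marks and names.

**Lemma B.1 (Projection).** *Under a local marking, a forest induces a forest for the string of names. Its roots are the nonempty name sequences of the old roots. It has at most one rule for each old rule with marks in both children.*

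*Proof.* Each such rule determines one name sequence, by locality. Any node with at least two marks has the same name sequence as the lowest node containing those marks, and that node has marks in both children. These sequences therefore form a dictionary containing every projected root of length at least two. □

**Lemma B.2 (Block removal).** *Partition a string into named blocks, with equal names having equal contents. Suppose the bigram of a boundary determines whether it separates two blocks and, if so, determines both names. Mark the first position of each block with its name.*

*This marking is local. If a forest with $r$ rules projects to one with $r'$ rules, there is a dictionary $D$ with $|D|\le r-r'$ that contains every intersection of a root with a block having length at least two.*

*Proof.* A factor with a block boundary in its interior determines all blocks it meets and its alignment with them. This proves locality.

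For each rule whose cut is inside a block, put into $D$ the part of its yield in that block. This word depends only on the rule. Any intersection of a node with a block, if it has at least two letters, is the word contributed by the lowest node containing it. It splits into the intersections of that node's children with the block. Thus $D$ is a dictionary with the required members.

It remains to pay for words contributed by rules that also have marks in both children. Let such a rule have its cut inside a block $B$. Its left child contains the start of $B$, and its right child extends past the end of $B$. So the contributed word is all of $B$.

Within the right child, take the node whose cut is the end of $B$. Its left child has no mark, and its cut is not inside a block. Its rule therefore contributes to neither $D$ nor the projection. The bigram at its cut determines $B$, so different words are paid for by different rules. □

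### B.2 Proof of the assembly bound

Choose the bottom gadget of a stack. Take as blocks the occurrences of its targets and probe prescribed by the construction, and make every other letter a singleton block.

Bigrams inside blocks have the forms $z_jy_j$, $y_jx$, $xu_1$ and $u_iu_{i+1}$. None of these occurs between blocks. The bigram $u_ix$ always separates $P_i$ from $P_{i+1}$. A separator is adjacent, on each side, to at most one kind of block of this gadget. At any remaining boundary, a block ending in $u_i$ is $P_i$, a block beginning with $x$ is $P_1$, and all other blocks are singletons. Hence Lemma B.2 applies.

Every target occurs in the copy of $W$ that lies inside a root, so $D$ contains all targets. The probe meets at most $L$ roots, so $D$ parses it with at most $L$ tokens. Lemma 5.1 gives $|D|\ge R_\ell$ if $L<p_\ell+2$, and $|D|\ge R_\ell-g_\ell$ in every case.

After projection, the names of the $P_i$ serve as terminals for the next gadget. The side targets and the probe have become distinct letters between separators. There are still at most $L$ roots, and one contains a whole projected copy of $W$. We can therefore repeat the argument for every gadget.

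Finally, project away the letters of $Z$. This leaves a forest for $V^{2^A}$, where $V$ has $v$ distinct letters. Its longest root has length at least $v\max\{1,2^A/L\}$.

Within that root, a minimal node of length at least $v$ has length below $2v$. It contains $v-1$ distinct bigrams, so its subtree uses at least $v-1$ rules. Descending from the root through longer children meets at least $A-\lceil\log L\rceil$ further rules, all of length at least $2v$. Adding these counts to those of the removed dictionaries proves the bound. □

## C THE THRESHOLD ON BINARY STRINGS

This appendix proves Theorem 3.2(3). We first reduce the alphabet to size $O(\sqrt T)$ at an almost exactly known cost, and then encode it in binary.

Use one stack of fixed height $d$, with $p=\lfloor\eta T\rfloor$ and $A=\lfloor\log p\rfloor$. Give the last separator run of $W$ length $2\sigma+1$, where $\sigma=T+O(pd)$ counts all other terminals of $s$. Use single separators elsewhere. By Proposition 5.2(2), a forest with at most $2^A$ roots has at least $b-A$ rules.

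**A catalogue of letters.** Replace the even positions of the long run by the other $\sigma$ terminals, once each. Call this run the *catalogue* and the new string $s_1$. Every changed bigram contains a separator that identifies it. Marking every position with its old name is therefore local.

**Splitting letters.** Call the $d$ letters $x$ and the terminal $u_T$ *hubs*. Every other letter of $s_1$ has $O(d)$ distinct neighbors. Call a letter *exceptional* if it is a hub, or if it both follows a hub somewhere and precedes a hub somewhere. Apart from hubs, only the terminal $u_1$ and $O(d)$ separators are exceptional.

Split each letter into a left and a right half. Mark its left half if the letter ever precedes a hub, and its right half otherwise. Form a graph on the halves of nonhub letters, joining two halves if they are ever adjacent.

A graph with $N$ vertices and maximum degree $D\ge1$ has a proper coloring with $O(D\sqrt N)$ colors in which distinct edges receive distinct color pairs (McDiarmid & Luo, 1991). Take such a coloring and refine it to record each half's side and whether it is marked. Give the halves of exceptional letters private colors. The resulting string $s_2$ uses $O(\sqrt T)$ colors.

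The marking is local. Marks are visible from colors, and two consecutive marks determine both letters:

- If neither letter is a hub, the bigram between them identifies both.
- If one is a hub, its private color identifies it. The other is exceptional or has both halves within the span of the two marks.

Now take a forest for $s_2$ with at most $2^A$ roots. Some root contains a whole catalogue. Its $4\sigma+1$ interior boundaries have distinct bigrams, so they are cuts of distinct rules. Between consecutive marks, at most one cut belongs to a node with marks in both children. The catalogue meets at most $2\sigma+2$ such gaps. Projection to $s_1$ therefore discards at least $2\sigma-1$ rules.

**Binary encoding.** We use a variant of the anchored code that Baliga et al. (2026, Section 4) credit to Nowicki. Let $\pi(i)$ be the fixed-length binary expansion of color $i$, with a zero inserted before each bit. Encode $i$ as $\pi(i)\,011\,\pi(i)$, and mark the first $1$ of the central $011$.

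The word $11$ occurs only at these centers. A factor containing two marks therefore determines its alignment, and both names can be read between consecutive marks. This marking is local. Call the binary string $s_3$; its length is $O(T^{d+2}\log T)$.

**The gap.** By the three projections, every forest for $s_3$ with at most $2^A$ roots has at least $b-A+2\sigma-1$ rules. At $k=b-A+2\sigma-2$, its optimal length thus exceeds $2^A>p/2$.

Conversely, every forest for $s$ lifts to $s_3$ with at most $e=2\sigma+O(\sqrt T\log T)$ additional rules, which build the codewords and join the halves. With $a=b-d(T-p-1)$, Proposition 5.2(1) gives $C(a+e,k,b+e)=O(\sqrt T\log T)$ for $s_3$. The ratio is

$$\Omega(\sqrt T/\log T)\ge n^{1/(2d+4)-o(1)}.$$

Finally,

$$\frac{b+e}{a+e}=\frac{2d+5+O(\eta d)}{d+5+O(\eta d)}+o(1).$$

Choosing $d$ large and then $\eta$ small makes this exceed any fixed $c<2$. Choosing $d=1$ gives the exponent $1/6$ stated in Section 7. □
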